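# On the accuracy of the replica symmetric bound for the non-Poissonian Viana–Bray model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the replica symmetric bound can be improved for the two-body diluted spin glass with bounded symmetric couplings, no external field and a prescribed degree distribution. For every degree distribution with finite mean, and at every positive temperature, the distance of the free energy from its paramagnetic value lies between two explicit multiples of the cycle rank of an associated bond percolation. When there is a transition, we find the limit of the ratio at the critical point, for degrees with a finite third moment or a regularly varying tail of exponent $a\in(1,3]$. For a finite third moment, and for $a=3$, the limit is $1/32$ and the replica symmetric bound is asymptotically exact. For $1<a<3$ the limit depends only on $a$, is given by a Parisi variational formula, and is strictly larger than the replica symmetric value.

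## 1. Introduction

The replica symmetric (RS) approximation does not describe the low temperature phase of a mean field spin glass, but near a continuous transition it can be very accurate. In the Sherrington–Kirkpatrick model the free energy leaves its paramagnetic value at third order in the distance from the critical point, and replica symmetry breaking (RSB) only affects higher orders [1]. For diluted models, such as that of Viana and Bray [2], the RSB order parameter is a hierarchy of distributions [3], and the error of the RS approximation is much harder to assess.

Guerra's interpolation [4] shows that replica expressions bound the free energy from below. It was carried over to Poissonian graphs by Franz and Leone [5], see also [6]. Franz, Leone and Toninelli [7] then treated degree distributions with all moments finite. Salez [8] proved that a finite mean suffices for the thermodynamic limit, and Lelarge and Oulamara [9] proved the bounds with any number of RSB steps for degrees with finite variance.

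There are also results in the opposite direction. Guerra and Toninelli [10] controlled the high temperature region of the Poissonian model, and the transition of the related antiferromagnet on regular graphs was located in [11]. Variational formulae for the free energy were obtained for regular graphs in [12]. For Poissonian graphs, the infimum over the RSB bounds on the pressure was recently proved to be exact [13, 14]. These formulae do not by themselves give the size of the RS error, and they do not cover heavy-tailed degrees.

Heavy tails are where one expects the degree distribution to matter most. Replica symmetric computations on scale-free graphs [15, 16] predict that the critical exponents change when the third moment of the degree diverges, and that the critical temperature is infinite when the second moment diverges. For the ferromagnet, predictions of this kind are theorems [17]. For the spin glass we know of no rigorous counterpart.

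In this paper we compare the spin glass with bond percolation on the same graph, each edge being kept with probability $t=E\tanh^2\beta J$. We assume two-body interactions, bounded symmetric couplings and no field. Let $D$ be $\beta$ times the excess of the free energy over its paramagnetic value, $D_{RS}$ the best lower bound on $D$ given by [7], and $\Xi$ the number of independent cycles per site of the percolated graph. For every degree distribution with finite mean we prove (Theorem 1)

$$\frac{3}{160}\,\Xi\le D_{RS}\le D\le \frac{E\log\cosh\beta J}{E\tanh^2\beta J}\,\Xi .$$

Our main result (Theorem 2) gives the limits of $D/\Xi$ and $D_{RS}/\Xi$ at the transition. If the third moment is finite, both equal $1/32$. Under its original hypotheses, therefore, the bound of [7] cannot be improved at leading order. If $P(k>x)$ is regularly varying with exponent $-a$, where $1<a<3$, the two limits are different functions of $a$. The RS bound then has the right order of magnitude and the wrong amplitude, and we identify the right one.

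The main work is an upper bound on $D$. We start from the cavity scheme of Aizenman, Sims and Starr [18]. We enforce stochastic stability [19] by adding random numbers of cavity terms, as in [20], and we enforce the Ghirlanda–Guerra identities [21] by the usual perturbation. Stability implies that the costs of adding sites of all degrees are integrals against one positive measure. Elementary inequalities for this measure give Theorem 1, and its scaling limit gives Theorem 2. We use the ultrametricity of ordinary overlaps [22], but no structural theorem on multi-overlaps.

Section 2 contains the definitions. In section 3 we express lower and upper bounds on $D$ through one cavity functional, and in section 4 we derive its integral representation. Section 5 proves Theorem 1. Section 6 studies the limiting variational problem, section 7 proves Theorem 2, and section 8 collects some consequences.

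## 2. Definition of the model and notations

### 2.1 The model

Draw $N$ independent degrees from a law $(p_k)$. We write $\langle\cdot\rangle$ for averages over this law and assume $0<\langle k\rangle<\infty$. Pair the half-edges uniformly at random, leaving one out if their number is odd. Loops and multiple edges are kept. The Hamiltonian is

$$\mathcal H(\sigma)=-\sum_{e=(i,j)}J_e\sigma_i\sigma_j,\qquad \sigma_i=\pm1 .$$

The $J_e$ are i.i.d., symmetric, bounded and not identically zero. For $\beta>0$ put

$$\theta=\tanh\beta J,\qquad t_n=E\theta^{2n},\qquad t=t_1,\qquad A=E\log\cosh\beta J=\sum_{n\ge1}\frac{t_n}{2n},$$

and let $\nu=\langle k(k-1)\rangle/\langle k\rangle\in[0,\infty]$. Concavity of $\tanh$ gives $\theta^2\le Ct$, with $C$ depending only on the law of $J$. The ratio $A/t$ is bounded for bounded $\beta$, and tends to $1/2$ as $\beta\to0$.

The paramagnetic free energy is given by $-\beta F_{para}=\log2+\langle k\rangle A/2$. If $F$ is the limiting free energy per site, our object is

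$$D=\beta(F-F_{para})=-\lim_{N\to\infty}\frac1N E\log\hat Z,\qquad \hat Z=2^{-N}\sum_\sigma\prod_{e=(i,j)}(1+\theta_e\sigma_i\sigma_j). \tag{1}$$

Adding an edge $(i,j)$ changes $E_J\log\hat Z$ by $-\sum_n\frac{t_n}{2n}E_J\,\omega(\sigma_i\sigma_j)^{2n}$, where $\omega$ is the Gibbs average. This is a bounded negative semidefinite kernel, so [8, Theorem 1 and its proof] applies and gives three facts:

- The limit (1) exists.
- It is unchanged for deterministic degrees whose empirical law and mean converge to those of $(p_k)$.
- It is Lipschitz in $(p_k)$ for the Wasserstein distance $W_1$.

We set $D_{RS}=\beta(\sup_GF_{var}[G]-F_{para})$, where $F_{var}$ is the RS functional of [7]. It is written explicitly in section 3.1.

### 2.2 The percolation functional

For $y\in[0,2]$ and $z=1-y$, define

$$h_k(y)=\frac{(1-y)^k-1+ky}{y^2}=\sum_{j=0}^{k-2}(k-1-j)z^j,\qquad g(y)=\langle h_k(y)\rangle .$$

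Note that $yh_k(y)=k-\sum_{j<k}z^j$, and that $g(y)$ is finite for $y>0$. Let

$$\Xi=\sup_{0<y\le1}\;y^2\Big[g(y)-\frac{\langle k\rangle}{2t}\Big]. \tag{2}$$

The function in (2) tends to $0$ at the origin. Its derivative is $\langle k\rangle y(\psi(y)-1/t)$, where

$$\psi(y)=\frac{\langle k(1-z^{k-1})\rangle}{\langle k\rangle y}=\sum_{j\ge0}c_jz^j,\qquad c_j=\frac{\langle k\,1_{k\ge j+2}\rangle}{\langle k\rangle}\in[0,1].$$

On $(0,1]$ the function $\psi$ is convex and nonincreasing, with $\psi(0+)=\nu$ and $\psi(1)\le1$. If $t\nu\le1$, then $\Xi=0$, and we set $y_*=w=0$. Otherwise the supremum is attained at the unique solution $y_*$ of $\psi(y_*)=1/t$. We then set $w=y_*/t=y_*\psi(y_*)\le1$, and stationarity gives

$$\Xi=y_*^2\Big[g(y_*)-\frac{\langle k\rangle}{2t}\Big]=\tfrac12y_*^3|g'(y_*)|. \tag{3}$$

One can also write $\Xi=\frac12\langle k\rangle t[1-(1-w)^2]-[1-\langle(1-y_*)^k\rangle]$. This is the number of edges minus the number of vertices, per site, of the giant cluster when each edge is kept with probability $t$. We do not use this interpretation in the proofs.

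We will need the estimates

$$\frac{\langle k\rangle}{12}\,t(1-t)w^3\le\Xi\le\frac{\langle k\rangle y_*^2}{2t}. \tag{4}$$

Both follow from $\Xi=\langle k\rangle\int_0^{y_*}y(\psi(y)-\psi(y_*))\,dy$. The upper bound uses $y\psi(y)\le w$ for $y\le y_*$. For the lower bound, convexity gives $\Xi\ge\langle k\rangle|\psi'(y_*)|y_*^3/6$. The numbers $c_jz^j$ lie in $[0,1]$ and add up to $\psi$, so $\sum_j(j+\frac12)c_jz^j\ge\psi^2/2$. Hence $|\psi'|\ge\psi(\psi-1)/2$, which equals $(1-t)/(2t^2)$ at $y_*$.

We also need a substitute for convexity on $[0,2]$. Let $P(z)=\sum b_jz^j$ be a polynomial with $b_0\ge b_1\ge\dots\ge0$. For $z\in[-1,0]$ the terms alternate, so $b_0+b_1z\le P(z)\le b_0$. A tangent to $P$ at a point of $[0,1)$ has slope at least $b_1$, and value at most $b_0$ at the origin. It therefore lies below $P$ on all of $[-1,1]$. Applying this to $h_k$ and to $\sum_{j<k}z^j$ gives:

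**(T)** On $(0,2]$, the function $g$ lies above its tangent at any point of $(0,1]$, and $yg(y)$ lies below its tangent at any such point. Moreover $h_k\ge0$, $g$ is nonincreasing on $(0,1]$, and $g\le g(1)$ on $[1,2]$.

### 2.3 The Parisi functional

Call a random variable $X\ge0$ *simple* if it takes finitely many values. Let $f(u)=P(X>u)$ and $T\ge\max X$. Let $\Phi(u,h)$ solve

$$\partial_u\Phi+\tfrac12\big(\Phi''+(1-f(u))\Phi'^2\big)=0,\qquad\Phi(T,h)=\log\cosh h, \tag{5}$$

where primes denote derivatives in $h$. Define

$$\varphi(X)=T/2-\Phi(0,0),\qquad\delta(X)=\tfrac14EX^2-\varphi(X).$$

These quantities do not depend on $T$.

We use the following standard facts [24, 25]. The function $\Phi$ is even and smooth in $h$, with $|\Phi'|\le1$ and $0\le\Phi''\le1$. For $T\le1$, each higher derivative in $h$ is bounded uniformly in $X$. If $dH_u=(1-f(u))\Phi'(u,H_u)\,du+dB_u$, with $B$ a Brownian motion and $H_0=0$, then $\Phi'(u,H_u)$ is a martingale and

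$$\gamma_X(u):=E\,\Phi'(u,H_u)^2=\int_0^uE\,\Phi''(v,H_v)^2dv\le\min(u,1). \tag{6}$$

Finally, if $X_r$ has tail function $(1-r)f_0+rf_1$, differentiating (5) in $r$ gives

$$\frac{d}{dr}\varphi(X_r)=\frac12\int\gamma_{X_r}(f_1-f_0)\,du,\qquad\frac{d}{dr}\delta(X_r)=\frac12\int(u-\gamma_{X_r})(f_1-f_0)\,du. \tag{7}$$

Thus $\varphi$ and $\delta$ vanish at $X=0$ and increase in the stochastic order. Also, $\varphi$ is $\frac12$-Lipschitz for $W_1$. It extends by continuity to integrable $X\ge0$, with $0\le\varphi(X)\le EX/2$.

## 3. Introducing the cavity reservoirs

### 3.1 Costs and replica bounds

The following objects are the diluted version of the overlap structures of [18].

- A *reservoir* $\mu$ consists of a countable set of states $\alpha$, probability weights on these states, and the law of a random function $m(\alpha)\in[-1,1]$. The weights may be random, and are independent of $m$. We write $\omega$ for the average with these weights, and $\Omega$ for its replicated version.

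- The multi-overlaps are $q^{(n)}=E_m[m(\alpha^1)\cdots m(\alpha^n)]$. We put $Q_n=E\,\Omega[(q^{(2n)})^2]$.

- A *factor* is a positive random function $W(\alpha)$, independent of the weights, with $EW(\alpha)=1$. Factors in a product or a power are always independent copies. The reservoir $W\mu$ is obtained by multiplying the weights by $W$ and normalizing.

- The *cost* of $W$ is $C_W(\mu)=-E\log\omega(W)$. By Jensen's inequality and by definition,

$$0\le C_W(\mu)\le\sup_\alpha\big(-E\log W(\alpha)\big),\qquad C_{WW'}(\mu)=C_W(\mu)+C_{W'}(W\mu). \tag{8}$$

Let $m_l,\theta_l$ be independent copies of $m,\theta$. Let $\xi(\alpha)$ be a centered Gaussian process with covariance $q^{(2)}$. The bond and site factors are

$$B=1+\theta m_1m_2,\qquad V_{k,u}=\frac12\sum_{\tau=\pm1}e^{\tau\sqrt u\,\xi(\alpha)-uq^{(2)}(\alpha,\alpha)/2}\prod_{l=1}^k\big(1+\theta_l\tau m_l(\alpha)\big).$$

We write $V_k=V_{k,0}$. The costs of $B$ and $V_{k,u}$ are at most $A$ and $kA+u/2$ respectively. Put $S_B=C_B(\mu)$ and $S_k=C_{V_k}(\mu)$. Expanding the logarithms gives

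$$S_0=S_1=0,\qquad S_2=\sum_{n\ge1}\frac{t_n^2Q_n}{2n},\qquad S_B=\sum_{n\ge1}\frac{t_nQ_n}{2n}. \tag{9}$$

The cavity functional is

$$\mathcal D(\mu)=\langle S_k\rangle-\tfrac12\langle k\rangle S_B. \tag{10}$$

Suppose that there is a single state, and that $m$ is the magnetization produced by a field of law $G$. Then (10) is exactly $\beta(F_{var}[G]-F_{para})$. Hence $D_{RS}$ is the supremum of $\mathcal D$ over single-state reservoirs.

A *cascade reservoir* has as its states the leaves of a Ruelle probability cascade of finite depth, with the cascade weights. Its $m(\alpha)$ is a fixed function of i.i.d. marks on the path from the root to $\alpha$. Depth zero gives the single-state reservoirs. The replica bounds [7], [9, Theorems 1 and 3] state that

$$D\ge\mathcal D(\mu)\quad\text{for every cascade reservoir }\mu. \tag{11}$$

They are proved in [9] for $\langle k^2\rangle<\infty$. They extend to finite mean by truncating the degrees, because $D$ is $W_1$-continuous and $0\le S_k\le kA$.

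### 3.2 A bound in the opposite direction

For rational $\Lambda>0$, define a factor $H_\Lambda$ as follows. Draw $x$ uniformly in $[0,\Lambda]$, draw $k$ from the Poisson law of mean $x$, and take $V_{k,t(\Lambda-x)}$. Enumerate $B$, the $V_k$ and the $H_\Lambda$ as $W_1,W_2,\dots$

We call a sequence of reservoirs $(\mu_L)$ *admissible* if it has the following three properties.

1. For each $j$, the total variation distance between the laws of $W_j\mu_L$ and $\mu_L$ tends to zero. Here we identify reservoirs that differ by a relabelling of the states preserving the law of $m$.
2. All the $S_k$ and $Q_n$ converge. We denote the limits by the same symbols.
3. There is a random variable $q\in[0,1]$ with $Eq^2=Q_1$ such that $C_{V_{0,u}}(\mu_L)\to\varphi(uq)$ for all $u>0$.

Property 1, which we call stability, extends by induction to finite products of the $W_j$. By dominated convergence, (9) holds for the limits, and $\mathcal D(\mu_L)$ converges to the number $\mathcal D$ given by (10).

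A cascade reservoir, viewed as a constant sequence, is admissible. Indeed, reweighting a cascade by a function of i.i.d. marks preserves its law up to an automorphism of the tree. Property 3 is the cascade representation of (5), with $q$ distributed as the overlap of two replicas. For both facts see [23, Chapters 2 and 4].

**Proposition 1.** *For every $\beta>0$ there is an admissible sequence with $\mathcal D\ge D$.*

*Proof.* Call a reservoir *of Ising type* if its states are the $\alpha\in\{-1,1\}^r$ and $m(\alpha)=\alpha_i$, with $i$ uniform in $\{1,\dots,r\}$.

*Step 1: adding a block of sites.* Fix degrees $k_1,\dots,k_n$ with even sum $2M$ and empirical law $\pi$. We claim that there is a deterministic reservoir $\mu^0$ of Ising type, of arbitrarily large dimension, with

$$C_{V_{k_1}\cdots V_{k_n}}(\mu^0)-C_{B^M}(\mu^0)\ge nD(\pi)-1. \tag{12}$$

For even $r$, let $\mathcal G(j,r)$ be the graph on $j$ copies of the block given by a uniform matching that leaves $r$ half-edges free. Let $d(j,r)=-E\log\hat Z$ for this graph. Each edge changes this quantity by at most $A$, so $d(j,r)/j\to nD(\pi)$. Therefore

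$$\limsup_j\,[d(j+1,r)-d(j,r)]\ge nD(\pi).$$

The graph $\mathcal G(j,r)$ is obtained from $\mathcal G(j,r+2M)$ by adding $M$ edges on distinct, uniformly chosen free half-edges.

In $\mathcal G(j+1,r)$, all half-edges of the last block are matched to earlier blocks with probability tending to one as $j\to\infty$. Conditionally on this event, the graph is $\mathcal G(j,r+2M)$ with the new sites attached to distinct, uniformly chosen free half-edges. Conditionally on any other pattern of the last block, the edges among the earlier blocks form a uniform matching. Its size differs by at most $M$ from that of $\mathcal G(j,r)$, so the conditional mean of $-\log\hat Z$ is $d(j,r)+O(M)$. These patterns thus contribute $o(1)$ to the increment.

Choosing the free half-edges with replacement changes the increment by $O(M^3/r)$. Take $r$ large, and then a suitable large $j$. We obtain (12) for the random reservoir given by the Gibbs law of the spins at the free half-edges of $\mathcal G(j,r+2M)$. Some realization of it also satisfies (12).

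*Step 2: from a block to one site.* Let $V$ be $V_k$ with $k$ drawn from $(p_k)$. Let $B'$ be a product of a Poisson number of bond factors, with mean $\langle k\rangle/2$. Choose blocks such that $\sum_k(1+k)|\pi(k)-p_k|\to0$ as $n\to\infty$.

By (8), inserting or deleting a site of degree $k$ changes a cost by at most $kA$, and a bond changes it by at most $A$. The law of large numbers and the continuity of $D$ therefore turn (12) into

$$C_{V^n}(\mu^0)-C_{B'^n}(\mu^0)\ge nD-o(n).$$

Let $U$ be any factor defined on all reservoirs of Ising type, with cost bounded uniformly over them. By (8), the last inequality remains true with $UV^n$ and $UB'^n$ in place of $V^n$ and $B'^n$. Its left side is then the telescoping sum

$$\sum_{i=1}^n(C_V-C_{B'})\big(UV^{i-1}B'^{\,n-i}\mu^0\big).$$

Choose the largest term, and then a suitable realization of $V^{i-1}B'^{\,n-i}\mu^0$. For every $\varepsilon>0$ this gives a deterministic reservoir $\mu$ of Ising type, of arbitrarily large dimension, with

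$$C_V(U\mu)-C_{B'}(U\mu)> D-\varepsilon. \tag{13}$$

By continuity we may assume that all its weights are positive.

*Step 3: the choice of $U$.* Let $U_L=\prod_{j\le L}W_j^{n_j}$, with the $n_j$ independent and uniform in $\{1,\dots,L\}$. Its cost is at most a constant $K_L$ on every reservoir. Let

$$P_L=\exp\Big(b_L\sum_{j\ge1}2^{-j}x_j\xi_j\Big),\qquad b_L=L+K_L,$$

divided by its mean over the $\xi_j$. Here the $\xi_j$ are independent centered Gaussian processes with covariances $(q^{(2)})^j$, and the $x_j$ are i.i.d. uniform in $[1,2]$. Apply (13) with $U=U_LP_L$ and $\varepsilon=1/L$, taking dimensions that increase with $L$. Call $\mu_L(x)$ the reservoir $U_LP_L\mu$ for fixed $x=(x_j)$.

For $j\le L$, multiplying by $W_j$ shifts $n_j$ by one. This changes the law of $\mu_L(x)$ by at most $1/L$ in total variation. Hence stability holds for any choice of $x$. It also follows that $C_{B'}=\frac12\langle k\rangle C_B+O(1/L)$, so

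$$E_x\mathcal D(\mu_L(x))\ge D-O(1/L).$$

We now use [23, Theorem 3.2]. It states that the errors in the Ghirlanda–Guerra identities for $q^{(2)}$ tend to zero on average over $x$, under two conditions. The first is $b_L\to\infty$. The second is that the mean absolute deviation of the perturbed log-partition function is $o(b_L^2)$, uniformly for $0\le x_j\le3$.

To check the second condition, write the log-partition function as $\log\omega(P_L)+\log\omega'(U_L)$, where $\omega'$ refers to $P_L\mu$. The first term has deviation $O(b_L)$ by Gaussian concentration. The second has mean absolute value at most $2+K_L$, because $E\omega'(U_L)=1$. So the theorem applies.

Let $\mathrm{err}_L(x)$ be a weighted sum of the errors over the countably many monomial test functions. Its mean $\varepsilon_L$ tends to zero. Choose $x=x^L$ at which $\mathcal D(\mu_L(x))-\mathrm{err}_L(x)/\sqrt{\varepsilon_L+1/L}$ is at least its mean. Since $|\mathcal D|\le\langle k\rangle A$, we get both $\mathrm{err}_L(x^L)\to0$ and $\mathcal D(\mu_L(x^L))\ge D-o(1)$.

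Pass to a subsequence along which the $S_k$, the $Q_n$ and the law of the overlap array converge. The limiting array satisfies the Ghirlanda–Guerra identities. By [22] and [23, Chapter 2], its entries are nonnegative, its law is determined by that of one overlap $q$, and it is a limit of cascade arrays. The cost of $V_{0,u}$ is a continuous functional of the law of the array [23, Theorem 1.3]. It therefore converges to $\varphi(uq)$, as in the proof of the Parisi formula in [23, Chapter 3]. This is property 3. ∎

## 4. Consequences of stability

Throughout this section we fix an admissible sequence.

### 4.1 An integral representation

**Proposition 2.** *There is a finite positive measure $\rho$ on $[0,2]$ such that $S_k=\int h_k\,d\rho$ for all $k$.*

*Proof.* We first show that the kernel $S_{j+l}-S_j-S_l$ is positive semidefinite. Fix real numbers $b_1,\dots,b_K$ and an integer $M\ge2$. Attach to $\mu_L$ exactly $M$ sites of each degree $j\le K$, and keep their spins $\tau_{j,i}$ as part of the state. Let $\omega'$ be the resulting Gibbs average, and put

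$$\mathcal K_n(j,l)=E\,\omega'(\tau_{j,1}\tau_{l,2})^{2n}.$$

The matrix $\omega'(\tau\tau')^{2n}$, indexed by all the attached spins, is an entrywise power of a Gram matrix. It is thus positive semidefinite, with unit diagonal. By exchangeability,

$$\sum_{j,l}b_jb_l\,\mathcal K_n(j,l)\ge-\frac1M\sum_jb_j^2.$$

Given $\alpha$, the attached spins are independent, with means at most $r=\tanh(K\beta\|J\|_\infty)<1$ in absolute value. So $\mathcal K_n\le r^{2n}$, and

$$\sum_{j,l}b_jb_l\sum_n\frac{\mathcal K_n(j,l)}{2n}\ge-\Big(\sum_j|b_j|\Big)^2\sum_n\frac{\min(1/M,r^{2n})}{2n}. \tag{14}$$

Reversing all couplings of one attached site shows that $\omega'(\tau_{j,1}\tau_{l,2})$ is a symmetric random variable. Hence

$$\sum_n\frac{\mathcal K_n(j,l)}{2n}=-E\log\omega'(1+\tau_{j,1}\tau_{l,2}).$$

The weight $1+\tau_{j,1}\tau_{l,2}$ merges the two sites into one site of degree $j+l$. The last expression is therefore $C_{OV_{j+l}}(\mu_L)-C_{OV_jV_l}(\mu_L)$, where $O$ is the product of the other attached sites. By (8) and stability, it tends to $S_{j+l}-S_j-S_l$. Letting $L\to\infty$ and then $M\to\infty$ in (14) proves the claim. The kernel vanishes when $j$ or $l$ is zero, so these indices may be included.

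Taking differences in both indices, we see that the Hankel kernel $(a_{j+l})$ is positive semidefinite, where $a_k=S_{k+2}-2S_{k+1}+S_k$. By Hamburger's theorem, $(a_k)$ is the moment sequence of a positive measure. Since $|a_k|=O(k)$, this measure is supported in $[-1,1]$. Write $a_k=\int(1-y)^k\rho(dy)$ and sum twice, using $S_0=S_1=0$. ∎

Since $h_2=1$ and $h_3=3-y$, we have

$$\int d\rho=S_2,\qquad\int y\,d\rho=3S_2-S_3. \tag{15}$$

The cavity functional now splits into a main term and a remainder:

$$\mathcal D=\int\Big[g(y)-\frac{\langle k\rangle}{2t}\Big]\rho(dy)-R,\qquad R=\frac{\langle k\rangle}{2}\sum_{n\ge2}\Big(1-\frac{t_n}{t}\Big)\frac{t_nQ_n}{2n}\ge0. \tag{16}$$

The remainder contains only the overlaps of four or more replicas.

### 4.2 Comparison with a Gaussian site

Let

$$e_s(y)=\frac{e^{-sy}-1+sy}{y^2},\qquad\mathcal E=\sum_{n\ge2}\frac{t_n\sqrt{Q_n}}{2n}.$$

**Proposition 3.** *For every $\Lambda>0$,*

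$$\Big|\int e_\Lambda\,d\rho-\varphi(\Lambda tq)\Big|\le\Lambda\,\mathcal E. \tag{17}$$

*Moreover $\rho$ has no atom at $0$, and*

$$\int\frac{\rho(dy)}y\le\sum_{n\ge1}\frac{t_n\sqrt{Q_n}}{2n}\le\sqrt{AS_B}. \tag{18}$$

*Proof.* We apply to one site the interpolation between Poissonian and Gaussian disorder used in [10]. Let $I(x)$ be the cost of $V_{k,t(\Lambda-x)}$, with $k$ Poisson of mean $x$. Let $\Omega'$ be the corresponding replica average over pairs $(\alpha,\tau)$.

Attaching one more neighbour to the site costs

$$\sum_{n\ge1}\frac{t_n}{2n}E\,\Omega'\big(\tau^1\cdots\tau^{2n}q^{(2n)}\big).$$

By Gaussian integration by parts, the derivative of the cost of $V_{k,u}$ in $u$ is $\frac12E\,\Omega'(\tau^1\tau^2q^{(2)})$. The term $n=1$ therefore cancels in $I'(x)$. For rational $\Lambda$, integration over $x$ and the Cauchy–Schwarz inequality give

$$|I(\Lambda)-I(0)|\le\Lambda\sum_{n\ge2}\frac{t_n}{2n}\sqrt{Q_n(H_\Lambda\mu_L)} .$$

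Let $L\to\infty$. By stability the right side tends to $\Lambda\mathcal E$. By property 3, $I(0)\to\varphi(\Lambda tq)$. The Poisson average of $h_k$ is $e_\Lambda$, so $I(\Lambda)\to\int e_\Lambda d\rho$. This proves (17) for rational $\Lambda$, and continuity extends it to all $\Lambda$.

As $\Lambda\to\infty$, the ratio $e_\Lambda(y)/\Lambda$ increases to $1/y$, while $\varphi(\Lambda tq)/\Lambda\le t\sqrt{Q_1}/2$. This gives the first inequality in (18). The second is Cauchy–Schwarz. ∎

## 5. Bounds valid at all temperatures

**Theorem 1.** *For the model of section 2.1, with any degree law of finite positive mean and any $\beta>0$,*

$$\Big(\frac1{32}-\frac w{80}\Big)\Xi\le D_{RS}\le D\le\frac At\,\Xi .$$

*In particular $D=0$ if and only if $t\nu\le1$.*

*Proof.* The middle inequality is (11).

*Upper bound.* Take any admissible sequence. If $S_B=0$, then $\rho=0$ and $\mathcal D=0$. Otherwise put $y_0=t\sqrt{S_B/A}\in(0,1]$. By (9), (15) and (18),

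$$\int d\rho\le tS_B=\frac At\,y_0^2,\qquad\int\frac{\rho(dy)}y\le\frac At\,y_0. \tag{19}$$

Let $b_0+b_1y$ be the tangent to $yg(y)$ at $y_0$. On $[0,1]$ the function $yg(y)$ is nonnegative, nondecreasing and concave, so $b_0,b_1\ge0$. By (T) and (19),

$$\int g\,d\rho\le\int\Big(\frac{b_0}y+b_1\Big)d\rho\le\frac At\,y_0(b_0+b_1y_0)=\frac At\,y_0^2g(y_0).$$

Subtracting $\langle k\rangle S_B/2$ gives

$$\mathcal D\le\frac At\,y_0^2\Big[g(y_0)-\frac{\langle k\rangle}{2t}\Big]\le\frac At\,\Xi. \tag{20}$$

Proposition 1 now gives the upper bound on $D$.

*Lower bound.* If $t\nu\le1$, take $m=0$. Otherwise take a single state with $m=\pm\sqrt q$, where $q=w/4$. Then $Q_n=q^{2n}$ and $S_2\ge t^2q^2/2=y_*^2/32$.

Put $x_i=q\theta_i^2\le1/4$ for $i=1,2,3$, and let $s_1,s_2,s_3$ be the elementary symmetric polynomials in $x_1,x_2,x_3$. Averaging over the signs of the couplings gives

$$3S_2-S_3=\frac14E\log\frac{(1-s_2)^2+4s_3(2-s_1)}{\prod_{i<j}(1-x_ix_j)^2}.$$

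The denominator is at least $(1-s_2)^2$. Also $s_2\le s_1^2/3\le s_1/4$, so $(1-s_2)^2\ge1-s_1/2$. Therefore

$$\int y\,d\rho\le E\,\frac{s_3(2-s_1)}{(1-s_2)^2}\le2Es_3=2t^3q^3\le y_*S_2 .$$

By (T), $g$ lies above its tangent at $y_*$, whose slope is nonpositive. It follows that $\int g\,d\rho\ge g(y_*)S_2$. Then (3) and (16) give $\mathcal D\ge\Xi/32-R$.

Finally, Jensen's inequality gives $t_n\ge t^n$, so $(1-t_n/t)t_n\le t-t^n\le(n-1)t(1-t)$. Using (4),

$$R\le\frac{\langle k\rangle}4\,t(1-t)\frac{q^4}{1-q^2}\le\frac{\langle k\rangle t(1-t)w^4}{960}\le\frac{w\,\Xi}{80}.\qquad∎$$

## 6. The limiting variational problem

### 6.1 Small overlaps

Let $X$ be simple, with $X\le T\le1$ and tail function $f$. The error terms in this subsection are uniform in $X$.

By (5) and the bounds on the derivatives of $\Phi$, we have $\Phi''(u,0)=1+O(T)$ and $\Phi''''(u,0)=-2+O(T)$. Differentiating (5) twice at $h=0$ then gives $\partial_u\Phi''(u,0)=f(u)+O(T)$. Hence

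$$\Phi''(u,h)=1-\int_u^\infty f-h^2+O(T^2+Th^2+h^4).$$

Since $|\Phi'(u,h)|\le|h|$, we have $EH_u^2=u+O(T^2)$ and $EH_u^4=O(T^2)$. By (6), for $u\le T$,

$$u-\gamma_X(u)=u^2+2\int\min(u,v)f(v)\,dv+O(T^3). \tag{21}$$

Integrating (7) along the tail functions $rf$, $0\le r\le1$, gives $\delta(X)=\delta_3(f)+O(T^4)$, where

$$\delta_3(f)=\frac12\int u^2f(u)\,du+\frac12\iint\min(u,v)f(u)f(v)\,du\,dv.$$

This functional is convex. Let $x^2=EX^2$ and $f_0=1_{[0,x)}$, so that $\delta_3(f_0)=x^3/3$. The gradient of $\delta_3$ at $f_0$ equals $ux$ for $u<x$. For $u\ge x$, where $f-f_0\ge0$, it equals $(u^2+x^2)/2\ge ux$. Since $\int u(f-f_0)\,du=0$, convexity gives

$$\delta_3(f)\ge\tfrac13(EX^2)^{3/2}. \tag{22}$$

### 6.2 Spectral measures

Let $X\ge0$ be square integrable. A finite positive measure $\rho_X$ on $(0,\infty)$ is a *spectral measure* of $X$ if

$$\varphi(sX)=\int e_s(\lambda)\,\rho_X(d\lambda)\quad\text{for all }s>0. \tag{23}$$

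It is unique, because the second derivative of (23) in $s$ is its Laplace transform. When it exists,

$$\int d\rho_X=\tfrac12EX^2,\qquad\int\lambda^{-1}d\rho_X\le\tfrac12EX,\qquad\int\lambda\,d\rho_X\ge2(EX^2)^{3/2}. \tag{24}$$

To prove (24), take simple $X_n\uparrow X$.

- We have $s^2EX_n^2/4-O(s^3)\le\varphi(sX)\le s^2EX^2/4$. Letting $s\to0$ and then $n\to\infty$ gives the first formula.
- The second follows from $\varphi(sX)\le sEX/2$ as $s\to\infty$.
- We have $\delta(sX_n)\le\delta(sX)=\int(s^2/2-e_s)\,d\rho_X\le\frac{s^3}6\int\lambda\,d\rho_X$. Letting $s\to0$ and using (22) gives the third.

We now show that simple variables have spectral measures, and that these are scaling limits of the measures of Proposition 2. For such a measure $\rho$ and for $y>0$, let $\rho^y$ be $y^{-2}$ times the image of $\rho$ under division by $y$. Taking $\Lambda=s/y$ in (17) gives

$$\Big|\int e_s\,d\rho^y-\varphi(s\,tq/y)\Big|\le s\,\mathcal E/y. \tag{25}$$

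Let $X$ take the values $x_0<\dots<x_r$, and put $x_{-1}=0$. Consider the cascade of depth $r$ with parameters $P(X\le x_j)$, $j<r$. For small $\eta>0$ define

$$m(\alpha)=\sqrt\eta\,\sum_{j=0}^r\sqrt{x_j-x_{j-1}}\;\sigma_{\alpha|j}, \tag{26}$$

where the $\sigma$'s are independent symmetric signs on the nodes and $\alpha|j$ is the ancestor of $\alpha$ at depth $j$. The overlap $q$ of this reservoir is distributed as $\eta X$.

**Proposition 4.** *A simple $X$ has a spectral measure. Let $\eta\to0$ in (26), with $\beta$ bounded but allowed to vary, and put $y=t\eta$. Then $\rho^y\to\rho_X$ weakly, $\int(\lambda+\lambda^{-1})\,d\rho^y$ stays bounded, and $R=O(t^2\eta^4)$.*

*Proof.* We have $m^2\le C\eta$ and $\theta^2\le Ct$, so $\sqrt{Q_n}\le(C\eta)^n$ and $t_n\le(Ct)^n$. This gives

$$R=O(t^2\eta^4),\qquad\mathcal E=O(y^2),\qquad S_2=\tfrac12y^2EX^2+O(y^4).$$

By (18), $\int\lambda^{-1}d\rho^y=O(1)$.

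Next, $V_3-1=\sum_{i<j}\theta_i\theta_jm_im_j$ is centered and uniformly $O(y)$. Expanding the logarithm gives $S_3=\frac32y^2EX^2+O(y^3)$. By (15), $\int\lambda\,d\rho^y=O(1)$.

The measures $\rho^y$ thus have bounded mass and are tight on $(0,\infty)$. By (25), every limit point satisfies (23). ∎

### 6.3 The two amplitudes

For $1<a\le3$ define

$$\ell(\lambda)=\int_1^\lambda r^{a-3}dr,\qquad\mathcal V_a(X)=\int\big(1-2\ell(\lambda)\big)\,\rho_X(d\lambda).$$

By (24), the integral is well defined in $[-\infty,\infty)$. The two amplitudes are

$$c(a)=\sup_{X\text{ simple}}\mathcal V_a(X),\qquad c_{RS}(a)=\sup_{X\text{ constant}}\mathcal V_a(X). \tag{27}$$

**Proposition 5.**

*(i) We have $c_{RS}(a)=1/(2\kappa_a^2)$, where*

$$\kappa_a^{\,a-2}=2^{2-a}(4^a-1)\,\pi^{-2a}\,\Gamma(2a)\,\zeta(2a). \tag{28}$$

*Here $\zeta$ is Riemann's function, and $\kappa_2$ is defined by continuity. In particular $c_{RS}(3)=1/32$, and $c_{RS}(a)\to1/2$ as $a\downarrow1$.*

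*(ii) Every square integrable $X\ge0$ with a spectral measure satisfies $\mathcal V_a(X)\le c(a)$. Moreover $c(3)=1/32$.*

*(iii) For $1<a<3$, one has $c(a)>c_{RS}(a)$.*

*Proof.* (i) For a constant $s$, we have $\varphi(s)=s/2-E\log\cosh(\sqrt s\,\xi)$, with $\xi$ standard Gaussian. The Fourier transform of $\cosh^{-2}$ gives

$$\log\cosh h=\int_0^\infty\frac{1-\cos vh}{v\sinh(\pi v/2)}\,dv,\qquad\int_0^\infty\frac{v\,dv}{\sinh(\pi v/2)}=1.$$

So the spectral measure $\rho_1$ of the constant $1$ is the image of $v^3dv/(4\sinh(\pi v/2))$ under $\lambda=v^2/2$.

Define $\kappa_a$ by $\ell(\kappa_a)=2\int\ell\,d\rho_1$. The integral

$$\int_0^\infty\frac{v^{2a-1}\,dv}{\sinh(\pi v/2)}=2(4^a-1)\pi^{-2a}\Gamma(2a)\zeta(2a)$$

gives (28). Scaling and the identity $\ell(x\lambda)=\ell(x)+x^{a-2}\ell(\lambda)$ give $\mathcal V_a(x)=\frac12x^2(1-2\ell(\kappa_ax))$. The function $r^2(1-2\ell(r))$ has derivative $-2ar\ell(r)$, so its maximum is $1$, attained at $r=1$. This proves the formula for $c_{RS}$. From (28), $\kappa_3=4$ and $\kappa_a\to1$ as $a\downarrow1$.

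(ii) For $a=3$, put $x^2=EX^2$. By (24), $\mathcal V_3(X)\le\frac32x^2-4x^3\le1/32$. Together with (i), this proves both claims for $a=3$.

For $1<a<3$, consider

$$\int_0^\infty\big(e_s(\lambda)-\tfrac12s^21_{s<1}\big)\,s^{-a-1}ds.$$

Since $e_s(\lambda)=s^2e_1(s\lambda)$, its derivative in $\lambda$ is $\lambda^{a-3}\int_0^\infty r^{2-a}e_1'(r)\,dr$. The last integral is finite and negative, because $e_1'$ is negative, bounded and $O(r^{-2})$. The displayed function is therefore a decreasing affine function of $\ell(\lambda)$. Integrating against $\rho_X$ gives

$$\mathcal V_a(X)=K_1EX^2+K_2\Big[\int_1^\infty\varphi(sX)\frac{ds}{s^{a+1}}-\int_0^1\delta(sX)\frac{ds}{s^{a+1}}\Big], \tag{29}$$

where $K_1$ and $K_2>0$ depend only on $a$. The first integral is finite because $\varphi(sX)\le sEX/2$. For simple $X_n\uparrow X$, each term converges by monotone convergence. Hence $\mathcal V_a(X)=\lim_n\mathcal V_a(X_n)\le c(a)$.

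(iii) Let $x=1/\kappa_a$ be the optimal constant. Let $X_\varepsilon$ equal $0$ with probability $\varepsilon$, and $x/\sqrt{1-\varepsilon}$ otherwise. Then $EX_\varepsilon^2=x^2$. Solving (5) gives

$$\varphi(sX_\varepsilon)=\frac{v_\varepsilon}2-\frac1\varepsilon\log E\cosh^\varepsilon(\sqrt{v_\varepsilon}\,\xi),\qquad v_\varepsilon=\frac{sx}{\sqrt{1-\varepsilon}}.$$

With $\chi(\xi)=\log\cosh(\sqrt{sx}\,\xi)$, we find

$$\frac d{d\varepsilon}\varphi(sX_\varepsilon)\Big|_{\varepsilon=0}=\tfrac14E\chi'(\xi)^2-\tfrac12\operatorname{Var}\chi(\xi).$$

The function $\chi$ is even, so its nonconstant Hermite components have degree at least two. It is not a quadratic polynomial. Hence $E\chi'^2>2\operatorname{Var}\chi$, and the derivative is strictly positive for every $s>0$. The derivative of $-\delta(sX_\varepsilon)$ is the same.

The tail functions of $X_\varepsilon$ and $X_0$ are at $L^1$ distance $O(\varepsilon)$. By (7) and (21), the difference quotients of $\varphi(sX_\varepsilon)$ are $O(s)$, and those of $\delta(sX_\varepsilon)$ are $O(s^3)$ for $s\le1$. Since $1<a<3$, we may differentiate under both integrals in (29). Thus $\mathcal V_a(X_\varepsilon)>\mathcal V_a(x)$ for small $\varepsilon>0$. ∎

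## 7. The free energy near the transition

Assume $\nu P(J\ne0)>1$. Then $\beta_c=\inf\{\beta>0:t\nu>1\}$ is finite, and it is zero exactly when $\langle k^2\rangle=\infty$. As $\beta\downarrow\beta_c$, both $y_*$ and $w$ tend to zero.

**Theorem 2.** *Consider the model of section 2.1 with $\nu P(J\ne0)>1$. Assume either that $P(k>x)$ is regularly varying at infinity with exponent $-a$, where $1<a\le3$, or that $\langle k^3\rangle<\infty$, in which case set $a=3$. Then*

$$\lim_{\beta\downarrow\beta_c}\frac D\Xi=c(a),\qquad\lim_{\beta\downarrow\beta_c}\frac{D_{RS}}\Xi=c_{RS}(a).$$

*For $a=3$ both limits equal $1/32$. For $1<a<3$ one has $0<c_{RS}(a)<c(a)<\infty$.*

*Proof.*

*Step 1: rescaling.* For $0<\lambda\le2/y_*$ put

$$\ell_\beta(\lambda)=\frac{g(y_*)-g(\lambda y_*)}{y_*|g'(y_*)|}.$$

By (3) and (16), every admissible sequence satisfies

$$\frac{\mathcal D}\Xi=\int(1-2\ell_\beta)\,d\rho^{y_*}-\frac R\Xi. \tag{30}$$

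On $(0,1]$ the function

$$|g'(y)|=\sum_{j\ge1}j\,\langle(k-1-j)_+\rangle\,(1-y)^{j-1}$$

is continuous and positive. It is regularly varying at $0$ with exponent $a-3$. If $\langle k^3\rangle<\infty$, this holds because it has a finite positive limit. In the other case, $\langle(k-1-j)_+\rangle\sim jP(k>j)/(a-1)$. The partial sums of the coefficients then vary regularly with exponent $3-a$, and Karamata's theorem for power series applies [26, Chapter 1].

For $\lambda\le1/y_*$ we have $\ell_\beta(\lambda)=\int_1^\lambda|g'(ry_*)|/|g'(y_*)|\,dr$. The uniform convergence theorem and Potter's bounds [26, Chapter 1] show that $\ell_\beta\to\ell$ locally uniformly on $(0,\infty)$. They also show that, for any $b\in(\max(2-a,0),1)$,

$$|\ell_\beta(\lambda)|\le C\lambda^{-b}\qquad(\lambda\le1). \tag{31}$$

If $a<3$, they give in the same way, for $b\in(\max(a-2,0),1)$,

$$0\le\ell_\beta(\lambda)\le C\lambda^{b}\qquad(1\le\lambda\le1/y_*). \tag{32}$$

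This bound extends to $\lambda\le2/y_*$. Indeed, (T) gives $g(1)-|g'(1)|\le g\le g(1)$ on $[1,2]$, and $y_*|g'(y_*)|\ge y_*^b$ for small $y_*$.

Since $a>1$, there is $\lambda_0$ with $\ell(\lambda_0)>1/2$. By (T), for $\beta$ close to $\beta_c$,

$$\ell_\beta>1/2\quad\text{on }[\lambda_0,2/y_*]. \tag{33}$$

*Step 2: lower bounds.* For $a=3$ they follow from Theorem 1, because $w\to0$.

Let $a<3$ and let $X$ be simple. Use the reservoir (26) with $\eta=w$, so that $t\eta=y_*$. By Proposition 4 and (4), $R/\Xi=O(tw)\to0$. By Proposition 4, (31) and (32), the functions $\ell_\beta$ are uniformly integrable with respect to $\rho^{y_*}$. So (30) converges to $\mathcal V_a(X)$.

Now (11) gives $\liminf D/\Xi\ge c(a)$. In particular $c(a)<\infty$, by Theorem 1. For constant $X$ the reservoir has a single state, so also $\liminf D_{RS}/\Xi\ge c_{RS}(a)$.

*Step 3: a priori estimates.* For each $\beta$ close to $\beta_c$, take any admissible sequence with $\mathcal D>0$. By (20), $g(y_0)>\langle k\rangle/(2t)$, that is, $\ell_\beta(y_0/y_*)<1/2$. Hence $y_0\le\lambda_0y_*$ by (33), and (19) gives

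$$\int(1+\lambda^{-1})\,d\rho^{y_*}\le C. \tag{34}$$

By (31) and (34), the integral in (30) is bounded above. Since $\mathcal D>0$, we get $R\le C\Xi$.

For $n\ge2$ the ratios $t_n/t$ are bounded away from one, and $\sum_{n\ge2}t_n/(2n)\le Ct^2$. The Cauchy–Schwarz inequality therefore gives

$$\mathcal E^2\le Ct^2R\le Ct^2\,\Xi .$$

If $\beta_c=0$, then $t^2\Xi/y_*^2\le\langle k\rangle t/2\to0$, by (4). If $\beta_c>0$, then $\Xi/y_*^2\le\langle k\rangle(\nu-1/t)/2\to0$, by (3) and $g\le\langle k\rangle\nu/2$. In both cases

$$\mathcal E=o(y_*). \tag{35}$$

So the higher multi-overlaps are negligible even for sites of degree of order $1/y_*$.

*Step 4: upper bounds.* Put $X_\beta=tq/y_*$. We have $EX_\beta^2=t^2Q_1/y_*^2\le2S_2/y_*^2$, which is bounded by (34). From any sequence $\beta\downarrow\beta_c$ we can thus extract a subsequence along which two things happen:

- $X_\beta$ converges in $W_1$ to a square integrable $X$.
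- $\rho^{y_*}$ converges vaguely on $[0,\infty)$ to a finite measure. By (34), this measure has no atom at $0$.

The functions $e_s$ are continuous on $[0,\infty)$ and vanish at infinity. By (25) and (35), the limiting measure is the spectral measure $\rho_X$.

Let $\lambda_1>\lambda_0$ not be an atom of $\rho_X$. By (33), dropping the region $\lambda>\lambda_1$ can only increase (30), and so does dropping $R$. On $(0,\lambda_1]$ we may pass to the limit, by (31) and (34). Letting then $\lambda_1\to\infty$, we obtain along the subsequence

$$\limsup\frac{\mathcal D}\Xi\le\mathcal V_a(X). \tag{36}$$

Apply this to the sequences of Proposition 1, for which $\mathcal D\ge D>0$. By Proposition 5(ii), $\limsup D/\Xi\le c(a)$.

Next apply it to single-state reservoirs with $\mathcal D\ge D_{RS}-o(\Xi)$. For these, $X_\beta$ is constant, and hence so is $X$. Thus $\limsup D_{RS}/\Xi\le c_{RS}(a)$.

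The remaining assertions are contained in Proposition 5. ∎

## 8. Summary and conclusions

For the two-body model with bounded symmetric couplings and no field, we have shown that the singular part of the free energy has the same order at the transition as the cycle rank of a percolation problem. This holds for every degree distribution with finite mean.

Theorem 2 shows that the two leading constants in Theorem 1 are optimal. The value $1/32$ is reached whenever $\langle k^3\rangle<\infty$. The upper bound is approached by letting $\beta\downarrow0$ and then $a\downarrow1$, since $A/t$ and $c_{RS}(a)$ both tend to $1/2$.

When $\langle k^3\rangle<\infty$, evaluating (3) gives

$$D\sim D_{RS}\sim\frac{\big(\langle k(k-1)\rangle-\langle k\rangle/t\big)^3}{48\,\langle k(k-1)(k-2)\rangle^2}\qquad(\beta\downarrow\beta_c).$$

For $p_k\sim Ck^{-a-1}$, the function $|g'(y)|$ is of order $y^{a-3}$ if $a<3$, and of order $\log(1/y)$ if $a=3$. Solving $\psi(y_*)=1/t$ and using (3) gives the following behaviour as $\beta\downarrow\beta_c$.

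| Tail exponent | Order of $D$ | $\lim D/D_{RS}$ |
|---|---|---|
| $a>3$ | $(\beta-\beta_c)^3$ | $1$ |
| $a=3$ | $(\beta-\beta_c)^3/\log^2(\beta-\beta_c)$ | $1$ |
| $2<a<3$ | $(\beta-\beta_c)^{a/(a-2)}$ | $c(a)/c_{RS}(a)>1$ |
| $a=2$ | $\exp(-\Theta(\beta^{-2}))$ | $c(2)/c_{RS}(2)>1$ |
| $1<a<2$ | $\beta^{2a/(2-a)}$ | $c(a)/c_{RS}(a)>1$ |

The change at $a=3$ has a simple interpretation. With a finite third moment, the singularity comes from sites in weak cavity fields, and by (22) a constant overlap is optimal at the relevant order. For $a<3$ it comes from sites of degree of order $1/y_*$. Their cavity fields remain of order one however close one is to the transition, so they feel the whole overlap distribution. For $1<a<2$ this produces a fixed relative error of the RS bound on $D$ at arbitrarily high temperature.

We have not found a closed form for $c(a)$, and we have not determined the structure of an optimizer in (27). External fields and interactions among three or more spins are outside the scope of our results.
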